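# Polylogarithmic Convergence of the Exact Softmax VaR Actor-Critic: A One-State Lower Bound with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo & Delage (2026) introduced an actor-critic for static Value-at-Risk (VaR) and proved a monotone improvement guarantee for its softmax update. We ask what convergence rate such a guarantee can be strengthened to. We study the unsmoothed quantile loss with an exact critic, exact gradients, a uniform initial policy and a constant step size $\eta\le1$. For $N\ge3$ actions and discount factor $\gamma<1$, let $\nu=\log(N-1)/\log(1/\gamma)$. For every $\nu'<\nu$ we construct a fixed MDP with one non-terminal state on which, for all small $\varepsilon$, the error averaged over quantile levels exceeds $\varepsilon$ for $\eta^{-1}\exp(\varepsilon^{-\nu'})$ iterations. Conversely, under a continuity condition that this MDP satisfies, $\eta^{-1}\exp(O(\varepsilon^{-\nu}\log(1/\varepsilon)))$ iterations suffice in every finite MDP with bounded rewards. The exponent $\nu$ is therefore optimal. By comparison, risk-neutral softmax policy gradient needs $O(1/\varepsilon)$ iterations on every fixed MDP.

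## 1 Introduction

Quantiles of the return are a basic objective in risk-averse reinforcement learning (RL). They can be optimized by dynamic programming once the risk level is added to the state (Li et al., 2022; Hau et al., 2025). Luo & Delage (2026) turn this decomposition into an actor-critic, which is the starting point of their method for accelerating policy gradient (PG) for conditional VaR. For a smoothed quantile loss, they prove that the critic operator contracts and that an exact softmax step never lowers any value. They give no rate for the actor.

The risk-neutral theory suggests a rate. There, monotone improvement leads to global convergence (Agarwal et al., 2021), and the error after $k$ iterations is $O(1/k)$ on every fixed MDP (Mei et al., 2020a). The constant can be enormous (Li et al., 2023), but the dependence on the accuracy is linear.

This work shows that the VaR actor-critic has no polynomial rate. We consider exact updates with the unsmoothed loss, for which the Bellman fixed point is the true optimal VaR, and a constant step size of at most one. The hard MDP has one non-terminal state, and its actions affect only the last reward of the episode. A risk-neutral agent would see it as a bandit. For the VaR actor-critic, its quantile levels form an infinite chain, and each link raises the delay of the previous link to the power $N-1$.

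We first state the lower bound, which also holds on fine grids of levels and, with a smaller exponent, for bounded non-uniform initializations. We then give an upper bound with the same exponent. Finally, we show that the natural gradient version of the update has a polynomial rate.

## 2 Background

### 2.1 Quantile and VaR

For a random variable $\tilde x$ and $\alpha\in(0,1)$, let $\mathrm{VaR}_\alpha[\tilde x]:=\max\{z:\mathbb P[\tilde x<z]\le\alpha\}$. Equivalently,
$$\mathrm{VaR}_\alpha[\tilde x]<z\iff \mathbb P[\tilde x<z]>\alpha. \tag{1}$$
Distribution functions are defined with a strict inequality throughout.

### 2.2 VaR Optimization in RL

Consider a finite MDP with $N$ actions, rewards in $[-1,1]$ and $\gamma\in(0,1)$. As in Luo & Delage (2026, App. A.2), the reward $\tilde r(s,a)$ and the next state $\tilde s'$ may be dependent. A terminal state is an absorbing state with zero reward.

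The set of levels $\Lambda$ is $(0,1)$ unless we specify the grid $\{(2i-1)/(2I)\}_{i=1}^I$. Let $\tilde u$ be uniform on $\Lambda$ and independent of everything else. For a bounded measurable function $v(s,\alpha)$, write
$$F^v_{s,a}(z):=\mathbb P[\tilde r(s,a)+\gamma v(\tilde s',\tilde u)<z].$$
The optimal VaR of the discounted return, $v^*$, is the unique bounded solution of
$$v^*(s,\alpha)=\max_a \mathrm{VaR}_\alpha[\tilde r(s,a)+\gamma v^*(\tilde s',\tilde u)] \tag{2}$$
with $\Lambda=(0,1)$ (Hau et al., 2025; Luo & Delage, 2026, App. A.1).

An actor $\pi(a|s,\alpha)$ is a softmax of logits $\theta(s,\alpha,a)$. Its exact critic is the fixed point of the monotone $\gamma$-contraction
$$\mathcal B^\pi v(s,\alpha):=\mathrm{VaR}_\alpha[\tilde r(s,\tilde a)+\gamma v(\tilde s',\tilde u)],\qquad \tilde a\sim\pi(\cdot|s,\alpha).$$

Let $\pi_k$ and $v_k$ be the actor and its exact critic at iteration $k$. Without smoothing or clipping, the update of Luo & Delage (2026, App. A.6) adds $\eta\,\mathbb E_{a\sim\pi_k}[(\alpha-F^{v_k}_{s,a}(v_k(s,\alpha)))\nabla_\theta\log\pi_k(a|s,\alpha)]$ to the logits at every $(s,\alpha)$. In coordinates, this is
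$$\theta_{k+1}(s,\alpha,a)=\theta_k(s,\alpha,a)+\eta\,\pi_k(a|s,\alpha)\,A_k(s,\alpha,a), \tag{3}$$
where
$$A_k(s,\alpha,a):=\sum_{a'}\pi_k(a'|s,\alpha)\,\big(F^{v_k}_{s,a'}-F^{v_k}_{s,a}\big)\big(v_k(s,\alpha)\big).$$
We take $\eta\in(0,1]$ and, unless stated otherwise, $\theta_0=0$. The error is accumulated over the tail below a level $\alpha_0\in(0,1]$:
$$\mathcal E_k(s,\alpha_0):=\mathbb E\big[(v^*(s,\tilde u)-v_k(s,\tilde u))^+\,\mathbb I\{\tilde u\le\alpha_0\}\big].$$

**Known limits of softmax PG.** Mei et al. (2020b) showed that softmax PG is slow to recover an action that has become unlikely. The closest work to ours is Li et al. (2023). They construct risk-neutral MDPs with three actions that need $\eta^{-1}|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations to reach constant accuracy. We take from them the idea of a chain of delays in which a third action makes the growth superlinear, with power $3/2$ in their case. Their chain consists of states, so it is finite in any given MDP, and the $O(1/k)$ rate eventually applies. Our chain is infinite, fits in one state, and has power $N-1$, which we show is optimal.

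For quantiles, Rowland et al. (2024) and Cheng et al. (2026) analyze policy evaluation. Alipour-Vaezi et al. (2026) prove a regret lower bound that comes from sampling error near a jump of the quantile function. Our instance has no sampling error, and its optimal quantile function is Lipschitz.

## 3 The Convergence Rate of the VaR Actor-Critic

Atoms can stop Eq. 3 for a trivial reason. In a one-step problem with two deterministic rewards, the uniform actor has zero gradient at every level below $1/2$. The following assumption excludes this.

**Assumption 3.1.** For all $v,s,a,a'$, the function $F^v_{s,a}-F^v_{s,a'}$ is continuous.

It holds whenever the rewards at non-terminal states have no atoms. It also makes Eq. 3 independent of the subgradient chosen for the quantile loss at zero.

**Lemma 3.2.** *We have $v_k\le v_{k+1}$, and $v_k\le v^*$ when $\Lambda=(0,1)$. Moreover,*
$$A_k(s,\alpha,a)\le\alpha-F^{v_k}_{s,a}(z)\quad\text{if } z\le v_k(s,\alpha), \tag{4}$$
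*and under Assumption 3.1,*
$$A_k(s,\alpha,a)\ge\alpha-F^{v_k}_{s,a}(z)\quad\text{if } z> v_k(s,\alpha). \tag{5}$$

*Proof.* Fix $(s,\alpha)$ and let $x_a=\pi_k(a)A_k(a)$, so that $\sum_ax_a=0$. As in the risk-neutral analysis of Liu et al. (2024), $\sum_a\pi_{k+1}(a)A_k(a)$ is a positive multiple of $\sum_ax_ae^{\eta x_a}\ge\sum_ax_a=0$. So the update does not increase the probability that the target falls below $v_k(s,\alpha)$. By Eq. 1, $\mathcal B^{\pi_{k+1}}v_k\ge v_k$, and iterating the operator gives $v_{k+1}\ge v_k$. Eqs. 1 and 2 give $\mathcal B^{\pi_k}v^*\le v^*$, hence $v_k\le v^*$.

The mixture $\sum_a\pi_k(a)F^{v_k}_{s,a}$ is at most $\alpha$ at $v_k(s,\alpha)$, which gives Eq. 4. Its right limit there is at least $\alpha$. Under Assumption 3.1, taking right limits does not change $A_k$, which gives Eq. 5. ∎

The remaining proofs are in Appendix A.

### 3.1 The Lower Bound

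For $N\ge3$, define
$$\nu:=\frac{\log(N-1)}{\log(1/\gamma)}.$$

**Theorem 3.3.** *Fix $N\ge3$, $\gamma\in(0,1)$, $\alpha_0\in(0,1]$ and $0<\nu'<\nu$. There are an MDP satisfying Assumption 3.1, with a single non-terminal state $s$, and a number $\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0)$ and $\eta\in(0,1]$,*
$$\mathcal E_k(s,\alpha_0)>\varepsilon\qquad\text{for all } k\le\eta^{-1}\exp(\varepsilon^{-\nu'}).$$
*In addition:*

1. *The bound holds for $\Lambda=(0,1)$ and for every grid with $I\ge1/\varepsilon$.*
2. *The bound still holds if $v_k(s,\alpha)$ is replaced by the best $\mathrm{VaR}_\alpha$ of any history-dependent policy whose first action is drawn from $\pi_k(\cdot|s,\alpha)$.*
3. *Only the last reward of an episode is nonzero, and its density is bounded away from zero on $[-1,1]$. If $\nu'<\nu/4$, the density can also be taken bounded above.*

Thus, on one fixed MDP with $\Lambda=(0,1)$, the error is $\Omega((\log k)^{-1/\nu'})$. By item 2, a better rule for tracking the risk level during execution cannot remove it. For four actions and $\gamma=0.999$, the values in two of the three experiments of Luo & Delage (2026), the worst-case exponent is $\nu\approx1098$.

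The exact exponent uses the symmetry of the uniform initialization. Slow convergence does not need it.

**Proposition 3.4.** *Fix $\Theta\ge0$ and replace $\nu$ by $\log(N/2)/\log(1/\gamma)$. Then Theorem 3.3 holds, with an MDP depending on $\Theta$, for all measurable initial logits that sum to zero over actions and satisfy $|\theta_0|\le\Theta$.*

**Remark.** For $\Lambda=(0,1)$, the slow rate of $v_k$ can also be placed at any prescribed level $\alpha$. Add a state $s_0$ in which every action leads to $s$, with reward uniform on $[-B,B]$ for $B=1/\min(\alpha,1-\alpha)$. Then $v_k(s_0,\alpha)=(2\alpha-1)B+\gamma\,\mathbb E[v_k(s,\tilde u)]$, and likewise for $v^*$. So the error at $(s_0,\alpha)$ equals $\gamma\,\mathcal E_k(s,1)$. Dividing all rewards by $B$ restores the reward range and leaves the actor unchanged.

### 3.2 A Matching Upper Bound

**Theorem 3.5.** *Let $\Lambda=(0,1)$ and let Assumption 3.1 hold. There is a constant $c$, depending only on $N$ and $\gamma$, such that for all $\varepsilon\in(0,1/2]$ and $\eta\in(0,1]$ we have $\max_s\mathcal E_k(s,1)\le\varepsilon$ whenever*
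$$\log(\eta k)\ge\begin{cases}c\,\varepsilon^{-\nu}\log(1/\varepsilon)&\text{if }N\ge3,\\ c\,\log^2(1/\varepsilon)&\text{if }N=2.\end{cases}$$

Hence the exponent in Theorem 3.3 cannot exceed $\nu$, however many states are allowed, and three actions are necessary.

### 3.3 Restoring a Polynomial Rate

The delay comes from the factor $\pi_k(a|s,\alpha)$ in Eq. 3. Deleting it gives the natural gradient update $\theta_{k+1}=\theta_k+\eta A_k$.

**Proposition 3.6.** *Let $\Lambda=(0,1)$, $\varepsilon\in(0,1/2]$, and let Assumption 3.1 hold. Put $R=1/(1-\gamma)$ and $n=\lceil\log(4R/\varepsilon)/\log(1/\gamma)\rceil$. With $\eta=\varepsilon/(Rn)$, the natural gradient update has $\max_s\mathcal E_k(s,1)\le\varepsilon$ for all*
$$k\ge\big(8R^2\,n\,2^n\,\varepsilon^{-2}\log N\big)^2 .$$
*For fixed $\gamma$, this is polynomial in $1/\varepsilon$.*

## 4 The Hard Instance

**Transitions.** The actions are $0,1,\dots,m$, where $m=N-1\ge2$. Fix $p\in(0,1)$ with $p\ne\gamma$. With probability $p$, the agent stays in $s$ and receives zero, whatever its action. Otherwise the episode ends with a random reward. It remains to specify
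$$G_a(z):=\mathbb P[\text{the episode ends now and }\tilde r<z\mid a].$$

**Constants.** Set
$$\rho=p\max(p,\gamma),\qquad L=\frac4{1-\max(p,\gamma)},\qquad C=L+5,$$
$$c_1=(16C)^{-N}(\rho/N)^m,\qquad t_0=e\,c_1^{-1/(m-1)},\qquad M=(L+2)Ne^{2Ct_0}.$$
Let $\lambda_n=\lambda_0\rho^n$, where $\lambda_0>0$ is small enough that
$$M^2\lambda_0\le\tfrac12,\qquad \lambda_0\Big(1+\frac{M+5}{1-\rho}\Big)\le\frac{(1-p)\alpha_0}2. \tag{6}$$

**Zones and cells.** For $n\ge0$, zone $n$ is the interval $[-\gamma^n,-\gamma^{n+1})$. It is the image of $[0,1)$ under $\phi_n(x)=-\gamma^n(1-(1-\gamma)x)$, and $\phi_n=\gamma\phi_{n-1}$. Let $x_n=\frac34-\frac14p^{n+1}$ for $n\ge-1$. Split zone $n$ into six half-open cells, whose right endpoints $z_{n,1},\dots,z_{n,6}$ are the images under $\phi_n$ of
$$\tfrac14,\quad x_{n-1},\quad \tfrac12(x_{n-1}+x_n),\quad x_n,\quad \tfrac34,\quad 1 .$$
Consecutive zones are linked by the identity $z_{n,2}=\gamma z_{n-1,4}$.

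**Rewards.** Each $G_a$ spreads the following masses, in units of $\lambda_n$, uniformly over the cells of zone $n$.

| Cell | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Action $0$ | 1 | 3 | 0 | 0 | 0 | $M+1$ |
| Action $1$ | 0 | 3 | 0 | $M+1$ | 0 | 1 |
| Actions $2,\dots,m$ | 0 | 3 | 1 | $M+1$ | 0 | 0 |

Each $G_a$ also has a background density $b=|p-\gamma|\lambda_0$ on $[-1,0]$. The rest of its total mass $1-p$ is uniform on $[0,1]$. All rows of the table have the same sum, so the $G_a$ agree at zone boundaries.

Since $F^v_{s,a}-F^v_{s,a'}=G_a-G_{a'}$, Assumption 3.1 holds. The densities are bounded below by construction. The cells of zone $n$ have length $\Omega((\gamma p)^n)$, so the densities are also bounded above when $p<\gamma$.

**Mechanism.** Zone $n$ has a block of levels whose optimal value lies beyond cell 5. These levels can get there only by playing action 0.

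1. While the block of zone $n-1$ is stuck, their values stay in cell 2. There action 0 is the worst and the others are tied. After rescaled time $t$, action 0 has probability about $1/t$ or less.
2. Later their values reach cell 4, where action 0 can become the best. But action 1 now beats actions $2,\dots,m$. The logits sum to zero, so as those actions are eliminated, the logit of action 1 rises and suppresses action 0 further.

Recovery then takes time of order $t^{m}$. So zone $n$ stays unsolved for $\exp(m^n)$ iterations, while it contributes an error of order $(\gamma p\rho)^n$.

## 5 Conclusion and Future Work

With three or more actions, the exact softmax VaR actor-critic converges polylogarithmically in the worst case, and we have found the exponent. The slowness appears in a single state and is removed by the natural gradient.

**Limitations and future work.** The results are worst-case statements about the level-dependent actor with exact updates. They do not cover the sampled Markovian variant used in the experiments of Luo & Delage (2026). We also do not treat a fixed positive smoothing parameter, which changes the fixed point. Our instance has zero reward before termination, and independent noise at every step might permit a faster rate. For two actions, we do not know whether the quasi-polynomial bound is tight.

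## A Proofs

### A.1 Analysis of a Single Softmax

Fix $(s,\alpha)$. We write actions as subscripts and mark the next iterate by $+$. Let $m=N-1$, $w_a=e^{-\theta_a}$ and $Z=\sum_ae^{\theta_a}$.

We have $|A_a|\le1$ and $\sum_a\pi_aA_a=0$, so the logits keep summing to zero. Therefore
$$\prod_aw_a=1,\qquad Z\ge N,\qquad w_a\pi_a=1/Z,\qquad w_a^+=w_ae^{-\eta\pi_aA_a}.$$
Since $1-x\le e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$-\frac{\eta A_a}{Z}\ \le\ w_a^+-w_a\ \le\ -\frac{\eta (A_a-A_a^2)}{Z}. \tag{7}$$

**Lemma A.1 (slow recovery).** *Let $\lambda\in(0,1]$ and $C,Q\ge1$. Start from $w_1\le Q$ and $w_0=W\ge16CQ$. Suppose that, as long as $w_0$ has not dropped below 1,*
$$A_0\le C\lambda,\qquad A_1^2\le\lambda/2,\qquad A_1-A_j=\lambda\quad(2\le j\le m).$$
*Then $w_0$ needs more than $(W/(16C))^N/(\eta\lambda)$ steps to drop below 1.*

*Proof.* Let $\sigma$ be the running sum of $\eta\lambda/Z$, and let $U=W/(16C)\ge Q$. By Eq. 7,
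$$w_0\ge W-C\sigma,\qquad w_j\ge w_j-w_1\ge\sigma/2-Q\quad(j\ge2).$$
So $w_0\ge W/2\ge1$ until $\sigma$ exceeds $8U$. While $\sigma\in[4U,8U]$, each of $w_0,w_2,\dots,w_m$ is at least $U$, and
$$Z\ge1/w_1=w_0w_2\cdots w_m\ge U^m.$$
The increments of $\sigma$ are at most $1\le U$, so $\sigma$ enters $[4U,8U]$ at a value of at most $5U$. It must then gain more than $3U$, in increments of at most $\eta\lambda/U^m$. ∎

**Lemma A.2 (guaranteed recovery).** *Let $N\ge2$, $\theta_0=0$ and $\delta\in(0,1]$. If an action $g$ has $A_g\ge\delta$ at all iterations $K\le k<K'$, then*
$$1+8\eta K'\le9N(5/\delta)^N(1+8\eta K)^m. \tag{8}$$

*Proof.* Let $\bar w=\max_aw_a\ge1$. From $\prod_aw_a=1$ we get $\bar w^{1/m}\le Z\le N\bar w^m$. By Eq. 7, $\bar w^+\le\bar w+2\eta/Z$. With $q=N/m\le2$, it follows that
$$(\bar w^+)^q\le\bar w^q(1+2\eta\bar w^{-q})^2\le\bar w^q+8\eta.$$
So the value $W$ of $\bar w$ at iteration $K$ satisfies $W^N\le(1+8\eta K)^m$.

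For $K\le k<K'$, the inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives $w_g^+\le w_g-\eta\delta/(2Z)$. As $w_g$ stays positive, the sum of $\eta/Z$ over these iterations is at most $2W/\delta$. Hence $\bar w\le5W/\delta$ and $Z\le N(5W/\delta)^m$ throughout them. This gives $\eta(K'-K)\le N(5W/\delta)^N$, and Eq. 8 follows. ∎

### A.2 Analysis of the Instance

We drop $s$ from the notation. Let $G=\min_aG_a$, $\Delta_a=G_a-G$ and
$$F^*(z):=\sum_{j\ge0}p^jG(z/\gamma^j)=G(z)+pF^*(z/\gamma).$$
An episode that ends at step $j$ has return $\gamma^j\tilde r$. So $F^*(z)$ is the smallest probability, over all policies, that the return is below $z$. It is continuous, and its quantile function solves Eq. 2. In particular, $v^*(\alpha)\ge z$ whenever $F^*(z)\le\alpha$.

**Lemma A.3.** *Let $f_n=F^*(z_{n,4})$ and $S_n=\sum_{j=0}^np^j\lambda_{n-j}$. Then*
$$F^*(z_{n,1})\le f_n-3S_n,\qquad F^*(z_{n,2})\ge f_n-2\lambda_n,\qquad F^*(z_{n,5})\le f_n+\lambda_n.$$
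*Also, $f_0\le5\lambda_0$ and $f_n+L\lambda_n\le\alpha_0/2$.*

*Proof.* We have $F^*(\phi_n(x))=\sum_{j=0}^np^jG(\phi_{n-j}(x))$. Apart from the background, $G$ gains $0,3,0,1,0,M+1$ units over the six cells of a zone.

The range $[\frac14,x_n]$ of $x$ contains cell 2 of each of the zones $0,\dots,n$. This gives the first bound.

The range $[x_{n-1},\frac34)$ lies in cell 5 of every zone before $n$, where $G$ has only background. The background contributes to $F^*(z_{n,5})-F^*(z_{n,2})$ at most
$$b\,p^n\sum_{j=0}^np^j\gamma^{n-j}\le\frac{b\,\rho^n}{|p-\gamma|}=\lambda_n.$$
The only other contribution is $\lambda_n$, from cell 4 of zone $n$. This gives the next two bounds.

Finally, $f_0\le4\lambda_0+b\le5\lambda_0$. Since $M\ge L$, we have $f_n+L\lambda_n\le F^*(z_{n,6})\le G(0)/(1-p)$, which is at most $\alpha_0/2$ by Eq. 6. ∎

Let $h=0$ for $\Lambda=(0,1)$ and $h=1/(2I)$ for a grid, so that $|\mathbb P[\tilde u<x]-x|\le h$ on $[0,1]$. Call $n$ *admissible* if $h/(1-p)\le\lambda_n$. All smaller indices are then admissible too.

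Write $F_k(z)=\mathbb P[v_k(\tilde u)<z]$ and $F_{k,a}(z)=G_a(z)+pF_k(z/\gamma)$. By Eq. 1,
$$\min_aF_{k,a}-h\le F_k\le\max_aF_{k,a}+h.$$
Iterating these bounds gives, for admissible $n$ and all $k,a,z$,
$$F^*(z)+\Delta_a(z)-\lambda_n\ \le\ F_{k,a}(z)\ \le\ F^*(z)+\sum_{j\ge0}p^j\max_{a'}\Delta_{a'}(z/\gamma^j)+\lambda_n. \tag{9}$$
Define the block of levels
$$J_n:=\Lambda\cap[f_n-\lambda_n,\ f_n+L\lambda_n].$$
Call $\alpha\in J_n$ *stuck* at iteration $k$ if $1-\pi_k(0|\alpha)\ge(L+2)/M$.

**Lemma A.4.** *Let $n$ be admissible.*

1. *Every $\alpha\in J_n$ has $v_k(\alpha)\ge z_{n,1}$.*
2. *If $\alpha\in J_n$ is stuck, then $v_k(\alpha)<z_{n,4}$. The same bound holds for the $\mathrm{VaR}_\alpha$ of any policy whose first action is drawn from $\pi_k(\cdot|\alpha)$.*
3. *If all of $J_n$ is stuck, then $F_k(z_{n,4})\ge f_n+L\lambda_n-h$.*

*Proof.* 1. We have $\max_a\Delta_a(z_{i,1})=\lambda_i$ for every $i$. So Eq. 9 and Lemma A.3 give
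$$F_{k,a}(z_{n,1})\le f_n-3S_n+S_n+\lambda_n\le f_n-\lambda_n\le\alpha.$$
Now apply Eq. 1.

2. Every $a\ne0$ has $\Delta_a(z_{n,4})\ge M\lambda_n$, so $\sum_a\pi_k(a|\alpha)\Delta_a(z_{n,4})\ge(L+2)\lambda_n$. By Eq. 9, the target is below $z_{n,4}$ with probability at least $f_n+(L+1)\lambda_n>\alpha$. Under any continuation policy, the return is below $z_{n,4}$ with probability at least
$$\sum_a\pi_k(a|\alpha)G_a(z_{n,4})+pF^*(z_{n,4}/\gamma)\ge f_n+(L+2)\lambda_n>\alpha.$$

3. By Eq. 9, levels $\alpha<f_n-\lambda_n$ always have $v_k(\alpha)<z_{n,4}$. Together with item 2, this covers all levels up to $f_n+L\lambda_n$. ∎

Let $t_n=c_1t_{n-1}^m$ and $T_n=t_n/(\eta\lambda_n)$. The choice of $t_0$ gives $t_n=c_1^{-1/(m-1)}\exp(m^n)$, so $T_n\ge\eta^{-1}\exp(m^n)$.

**Lemma A.5.** *If $n$ is admissible, all of $J_n$ is stuck at every iteration $k\le T_n$.*

*Proof.* We use induction on $n$. For $\alpha\in J_0$, Eq. 4 gives $A_a\le\alpha\le C\lambda_0$. As $\sum_a\pi_aA_a=0$, this implies $\sum_a\pi_a|A_a|\le2C\lambda_0$. So for $k\le T_0$, any two logits differ by at most $2Ct_0$, and $\pi_1\ge e^{-2Ct_0}/N=(L+2)/M$.

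Now let $n\ge1$, fix $\alpha\in J_n$, and write $\lambda=\lambda_n$.

**First step: waiting in cell 2.** Let $k\le T_{n-1}$. By the induction hypothesis, Lemma A.4(3), the identity $z_{n,2}=\gamma z_{n-1,4}$ and Lemma A.3,
$$F_{k,a}(z_{n,2})\ge F^*(z_{n,2})+pL\lambda_{n-1}-h\ge f_n+(pL/\rho-3)\lambda.$$
The choice of $L$ gives $pL/\rho>L+4$, so the right side exceeds $\alpha$. With Lemma A.4(1), this places $v_k(\alpha)$ in cell 2.

In that cell, $G_0-\lambda=G_1=\dots=G_m$. Hence the logits have the form $(-mx,x,\dots,x)$ with $x\ge0$, and
$$x^+-x=\eta\lambda\,\pi_1\pi_0=\eta\lambda\,\pi_1^2e^{-Nx}\ge\eta\lambda e^{-Nx}/N^2.$$
So $e^{Nx}$ grows by at least $\eta\lambda/N$ per step. There are at least $T_{n-1}$ such steps, and $\eta\lambda T_{n-1}=\rho t_{n-1}$. After them,
$$w_0^N=(e^{Nx})^m\ge(\rho t_{n-1}/N)^m=(16C)^Nt_n. \tag{10}$$

**Second step: reaching cell 4.** Let $\tau$ be the first iteration after $T_{n-1}$ with $w_0<1$. Before $\tau$ we have $\pi_0\le1/N$, so $\alpha$ is stuck and $v_k(\alpha)<z_{n,4}$. It suffices to prove $\tau>T_n$, and we may assume $\tau<\infty$.

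By Lemma 3.2, $v_k(\alpha)$ is nondecreasing, so before $\tau$ it can only move forward through cells 2, 3 and 4. In cells 2 and 3 we have $G_1\le G_j\le G_0$ for all $j$, hence $A_0\le0\le A_1$. There $w_0$ does not decrease and $w_1$ does not increase.

Thus $v_k(\alpha)$ enters cell 4 before $\tau$ and stays there until $\tau$. On entry, $w_1\le1$ and $W:=w_0$ satisfies Eq. 10. In particular $W\ge16C$.

**Third step: recovery.** In cell 4 we have $G_j-G_1=\lambda$ for $j\ge2$ and $|G_0-G_1|\le M\lambda$. So $A_1-A_j=\lambda$, and $A_1^2\le M^2\lambda^2\le\lambda/2$ by Eq. 6. Eqs. 4 and 9 and Lemma A.3 give
$$A_0\le\alpha-F_{k,0}(z_{n,2})\le(L+3)\lambda\le C\lambda.$$
Lemma A.1 with $Q=1$ and Eq. 10 now give $\tau>t_n/(\eta\lambda)=T_n$. ∎

### A.3 Proof of Theorem 3.3

Let $n$ be admissible and $k\le T_n$. Consider the levels in $\Lambda\cap[f_n+\lambda_n,f_n+L\lambda_n]$. They lie below $\alpha_0$ and have probability at least $(L-1)\lambda_n-2h\ge\lambda_n$.

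Each of these levels has $v^*(\alpha)\ge z_{n,5}$ by Lemma A.3, and $v_k(\alpha)<z_{n,4}$ by Lemmas A.4 and A.5. Therefore
$$\mathcal E_k(s,\alpha_0)\ge E_n:=\lambda_n(z_{n,5}-z_{n,4})=\tfrac14\lambda_0(1-\gamma)p\,(\gamma p\rho)^n.$$
Lemma A.4(2) gives the same bound for the quantity in item 2 of the theorem.

Let $\nu_p=\log m/\log(1/(\gamma p\rho))$. It tends to $\nu$ as $p\uparrow1$ and to $\nu/4$ as $p\uparrow\gamma$. Choose $p$ with $\nu_p>\nu'$, taking $p<\gamma$ if $\nu'<\nu/4$. Item 3 then follows from Section 4.

For small $\varepsilon$, let $n$ be the largest index with $E_n>\varepsilon$. Then $m^{n+1}=(E_0/E_{n+1})^{\nu_p}\ge(E_0/\varepsilon)^{\nu_p}$, so $m^n\ge\varepsilon^{-\nu'}$ once $\varepsilon$ is small enough.

For the level sets in item 1, we have $h\le\varepsilon<E_n$. Since $E_n/\lambda_n\to0$, the index $n$ is admissible for small $\varepsilon$. The bound $T_n\ge\eta^{-1}\exp(m^n)$ completes the proof. ∎

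### A.4 Proof of Proposition 3.4

Let $Q=e^\Theta$. Only the constants and the proof of Lemma A.5 change. Define
$$t_n=(16C)^{-N}\Big(\frac{\rho\, t_{n-1}}{NQ^{N+2}}\Big)^{N/2}.$$
Since $N/2>1$, a large enough $t_0$ gives $t_n\ge Q^N\exp((N/2)^n)$ for all $n$. Take $M=(L+2)NQ^2e^{2Ct_0}$, and choose $\lambda_0$ by Eq. 6. The base case holds because the initial logits differ by at most $2\Theta$.

In cell 2, $w_0$ increases and every other $w_j$ decreases, so $w_0\ge1/Q$ and $w_j\le Q$. Hence $1-\pi_0\ge1/(2Q^2)$, and the level is stuck. Also $1/w_j=\prod_{i\ne j}w_i\le Q^{m-1}w_0$ and $1/w_0\le Q^2w_0$, so $Z\le NQ^Nw_0$.

As $A_0=-(1-\pi_0)\lambda$, Eq. 7 shows that $w_0^2$ grows by at least $\eta\lambda/(NQ^{N+2})$ per step. After the first step of the proof of Lemma A.5 we therefore again have $w_0^N\ge(16C)^Nt_n$, and so $w_0\ge16CQ$. The other two steps go through with $w_1\le Q$ in Lemma A.1. Section A.3 then applies with $N/2$ in place of $m$. ∎

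### A.5 Proof of Theorem 3.5

Let $R=1/(1-\gamma)$ and $\delta\in(0,1]$. Set $K_0=0$, and let $K_{n+1}$ be the largest integer $K'$ that satisfies Eq. 8 with $K=K_n$. We show by induction that
$$v_k(s,\alpha)\ge v^*(s,\alpha-n\delta)-2R\gamma^n\qquad\text{for all } s,\ \alpha>n\delta,\ k\ge K_n. \tag{11}$$
This holds for $n=0$ because all values lie in $[-R,R]$.

Assume Eq. 11 for $n$. Splitting off the event $\tilde u\le n\delta$ gives, for $k\ge K_n$,
$$F^{v_k}_{s,a}(z)\le n\delta+F^{v^*}_{s,a}(z+2R\gamma^{n+1}).$$
Let $\beta=\alpha-(n+1)\delta>0$, let $g$ attain the maximum in Eq. 2 at $(s,\beta)$, and put $z=v^*(s,\beta)-2R\gamma^{n+1}$. Then $F^{v_k}_{s,g}(z)\le n\delta+\beta=\alpha-\delta$.

By Eq. 5, $A_k(s,\alpha,g)\ge\delta$ whenever $k\ge K_n$ and $v_k(s,\alpha)<z$. By Lemma A.2, this cannot hold for all $k\in[K_n,K_{n+1}]$. So $v_k(s,\alpha)\ge z$ for some such $k$, and by Lemma 3.2 for all later $k$. This proves Eq. 11 for $n+1$.

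Integrating Eq. 11 and using $v_k\le v^*$ gives $\mathcal E_k(s,1)\le2R\gamma^n+2Rn\delta$ for $k\ge K_n$. This is at most $\varepsilon$ for
$$n=\Big\lceil\frac{\log(4R/\varepsilon)}{\log(1/\gamma)}\Big\rceil,\qquad\delta=\frac{\varepsilon}{4Rn}.$$
Finally, Eq. 8 gives
$$\log(1+8\eta K_n)\le\big(\log(9N)+N\log(5/\delta)\big)\sum_{j<n}m^j.$$
The first factor is $O(\log(1/\varepsilon))$. The sum equals $n$ if $N=2$, and is at most $m^n\le m(4R/\varepsilon)^\nu$ if $N\ge3$. ∎

### A.6 Proof of Proposition 3.6

Lemma 3.2 holds for this update too, because $\sum_a\pi_aA_ae^{\eta A_a}\ge0$. Following Even-Dar et al. (2009), we apply the regret bound of exponential weights separately at each $(s,\alpha)$. Hoeffding's lemma gives $\log\pi_g^+\ge\log\pi_g+\eta A_g-\eta^2/8$. So for every action $g$,
$$\frac1{K+1}\sum_{k\le K}A_k(s,\alpha,g)\le\frac{\log N}{\eta(K+1)}+\frac\eta8. \tag{12}$$
Let $F_{k,s}$ and $F^*_s$ be the distribution functions of $v_k(s,\tilde u)$ and $v^*(s,\tilde u)$. By Eqs. 1 and 2, $F^*_s=\min_aF^{v^*}_{s,a}$. Define
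$$e_k^j:=\sup_{s,z}\big[F_{k,s}(z)-F_s^*(z+2R\gamma^j)\big]\ge0,$$
and note that $e^0_k=0$.

Suppose $v_K(s,\alpha)<z$, and let $g$ minimize $F^{v^*}_{s,g}(z+2R\gamma^{j+1})$. By monotonicity and Eq. 5, for all $k\le K$,
$$A_k(s,\alpha,g)\ge\alpha-F^*_s(z+2R\gamma^{j+1})-e_k^j.$$
With Eq. 12, this bounds every such $\alpha$, and therefore bounds their measure $F_{K,s}(z)$. We obtain
$$e_K^{j+1}\le\frac1{K+1}\sum_{k\le K}e_k^j+\frac{\log N}{\eta(K+1)}+\frac\eta8.$$
Since $\sum_{k\le K}(k+1)^{-1/2}\le2\sqrt{K+1}$, induction on $j$ gives
$$e_k^j\le\frac{j\eta}8+\frac{(2^j-1)\log N}{\eta\sqrt{k+1}}.$$
Therefore $\mathcal E_k(s,1)=\int_{-R}^R(F_{k,s}-F^*_s)\,dz\le2R\gamma^n+2Re_k^n$. For the stated $n$, $\eta$ and $k$, this is at most $\varepsilon/2+\varepsilon/4+\varepsilon/4=\varepsilon$. ∎
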